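\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\NL}{\bs{\mathcal{N}}(\bs{0},I_n)}
\newcommand{\X}{\bs{X}}
\newcommand{\p}{\bs{p}}
\newcommand{\step}{\bs{\xi}^\star}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\ltst}{<_{\rm st}}

\begin{document}

\title{Cumulative Step-size Adaptation on Linear Functions with Arbitrary
Path Length Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cumulative Step-size Adaptation (CSA) enlarges the step-size of an evolution
strategy when a fading sum of past steps, the cumulative path, is longer than
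it would be under random selection. The known results on linear functions
measure ``longer'' by the mean squared length, which is not what the original
algorithm uses. This article asks whether the choice of measure matters.
For monotone recombination weights we prove that the path is longer than under
random selection in the stochastic order, and that it grows in this order with
time, with the number of children and with the amount of cumulation. Hence
\emph{every} unbiased monotone rule, including the original one, makes the
step-size diverge geometrically. The only exceptions are equal weights on all
children, and two children without cumulation. For all non-monotone weights,
some such rule makes the step-size collapse. The main tool is a Gaussian
inequality: the absolute value of the maximum of standard normal variables,
with arbitrary correlations, increases stochastically when a variable is added.
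\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes a function $f:\R^n\to\R$ by repeated
sampling and ranking. Given a parent $\X\in\R^n$ and a step-size $\sigma>0$,
it draws $\lambda$ independent children
\[
  \X+\sigma\,\NL \enspace,
\]
ranks them by $f$-value, and moves the parent along a combination of their
steps, with weights $w_1,\dots,w_\lambda$ attached to the ranks. The
$(1,\lambda)$-ES is the case $w=(1,0,\dots,0)$. The standard way to control
$\sigma$ is Cumulative Step-size Adaptation (CSA), the method of the CMA-ES
\cite{ogh,ho}. It accumulates the selected steps in a path, and changes
$\ln\sigma$ according to the difference between the length of the path and its
expected length under random selection.

A basic requirement on such a method is that it increases $\sigma$ on a linear
function, since a smooth function looks linear near a non-critical point when
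$\sigma$ is much too small. Chotard, Auger and Hansen \cite{cah,cahTR} proved
that the step-size of the $(1,\lambda)$-CSA-ES diverges geometrically there if
$\lambda\ge3$, or if $\lambda=2$ with cumulation. Following Arnold and Beyer
\cite{ab}, they replace the length of the path by its square, which reduces the
question to a second moment. The same replacement is made in later work on a
linear constraint \cite{cahconstraint} and on convergence. Toure, Auger and
Hansen \cite{tah} proved linear behaviour of ESs with recombination and without
cumulation on scaling-invariant functions, provided that the step-size
increases on linear functions. For the squared rule this hypothesis reads
\begin{equation}\label{eq:hyp}
 \E\Big(\Big(\sum_{i=1}^\lambda w_i\,\NN_{i:\lambda}\Big)^2\Big)>\norm{w}^2
 \enspace.
\end{equation}
Gissler \cite{gissler} recently proved linear convergence to local minima,
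assuming \eqref{eq:hyp} in addition to nonincreasing weights.

In this paper we ask whether divergence is a property of the square or a
property of the path. \emph{For which weights does every rule that rewards long
paths, and is unbiased under random selection, increase the step-size on linear
functions?} Moments cannot decide this. One needs the length of the path to
exceed each threshold more often than under random selection. This is not
automatic, because selection shifts the steps but also skews them and reduces
their variance. We answer the question for all weights, dimensions and
cumulation parameters (Theorem~\ref{th:main}). In particular, the divergence
theorems of \cite{cah} hold for the original rule and with recombination, and
\eqref{eq:hyp} holds for all non-constant nonincreasing weights when
$\lambda\ge3$. The answer rests on an inequality for Gaussian maxima
(Theorem~\ref{th:gauss}) which, to our knowledge, is new.

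Section~\ref{sec:algo} defines the algorithm and writes its selected step as a
Gaussian maximum. Sections~\ref{sec:without} and~\ref{sec:with} compare the
path with random selection, first without and then with cumulation.
Section~\ref{sec:param} studies the influence of the parameters and of the
rule, and Section~\ref{sec:summary} summarizes the results.

\paragraph*{Notations}
We write $[\bs x]_i$ for the $i^{\rm th}$ coordinate of $\bs x$,
$\NN_{i:\lambda}$ for the $i^{\rm th}$ smallest of $\lambda$ independent
standard normal variables, $\varphi$ for the standard normal density, $\gamma$
for the standard Gaussian measure of a Euclidean space, and $\chi_n$ for a
variable distributed as $\norm{\NL}$. For nonnegative random variables,
$U\lest V$ means $\PP(U>r)\le\PP(V>r)$ for all $r>0$, and $U\ltst V$ means that
this inequality is strict for all $r>0$. The order $\lest$ is preserved by
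limits in distribution. Equality in distribution is denoted $\sim$. For a
finite non-empty set $S$ of unit vectors of $\R^d$, with $|S|$ elements, we put
\[
  M_S=\max_{s\in S}\,\ip{s}{Z},\qquad Z\text{ standard Gaussian in }\R^d
  \enspace.
\]

\section{The CSA-ES with weighted recombination}\label{sec:algo}

Fix $w\in\R^\lambda$ with $\norm{w}=1$. Zero and negative entries are allowed,
and a strategy with $\mu$ parents has $w_i=0$ for $i>\mu$. We call $w$
\emph{monotone} if its $\lambda$ entries are nonincreasing or nondecreasing,
and \emph{constant} if they are all equal. At iteration $t$ the children are
$\X_t+\sigma_t\bs\xi_{t,i}$, where the $\bs\xi_{t,i}\sim\NL$ are independent.
Let $\bs\xi_{t,i:\lambda}$ be the step of the $i^{\rm th}$ best child. The
selected step and the new parent are
\begin{equation}\label{eq:parent}
 \step_t=\sum_{i=1}^\lambda w_i\,\bs\xi_{t,i:\lambda},\qquad
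 \X_{t+1}=\X_t+\eta\,\sigma_t\step_t\enspace,
\end{equation}
where the constant $\eta>0$ absorbs the normalization of the weights. For a
cumulation parameter $0<c\le1$ and a damping $d_\sigma>0$, the path and the
step-size follow
\begin{align}
 \p_{t+1}&=(1-c)\p_t+\sqrt{c(2-c)}\,\step_t\enspace,\label{eq:path}\\
 \sigma_{t+1}&=\sigma_t\exp\Big(\frac{c}{d_\sigma}\,\psi(\norm{\p_{t+1}})\Big)
 \enspace.\label{eq:sigma}
\end{align}
As in \cite{cah}, $\p_0\sim\NL$ is independent of the samples. Under random
selection we then have $\norm{\p_t}\sim\chi_n$ for all $t$.

\begin{definition}
A \emph{rule} is a nondecreasing function $\psi:[0,\infty)\to\R$ of at most
polynomial growth, not constant on $(0,\infty)$, such that $\E\,\psi(\chi_n)=0$.
\end{definition}
The original rule and the squared rule are
\[
 \psi_1(r)=\frac{r}{\E\chi_n}-1\qquad\text{and}\qquad
 \psi_2(r)=\frac12\Big(\frac{r^2}{n}-1\Big)\enspace.
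\]
Each $r_0>0$ also gives a \emph{threshold rule}
$r\mapsto\mathbf 1_{\{r>r_0\}}-\PP(\chi_n>r_0)$.

\paragraph{Preliminary results on linear functions.}
From now on $f$ is a strictly increasing function of a non-constant affine
function. The algorithm uses only ranks, and it commutes with isometries, so we
may take $f(\bs x)=[\bs x]_1$. Let
$W=\{z\in\R^\lambda:z_1\ge\dots\ge z_\lambda\}$, and let $z^\downarrow\in W$ be
the decreasing rearrangement of $z$. The next lemma is the weighted form of
\cite[Lemma~1]{cah}.

\begin{lemma}\label{lem:step}
The selected steps are i.i.d.\ and have independent coordinates. Coordinates
$2,\dots,n$ are standard normal, and $T_t:=-[\step_t]_1$ is distributed as
$T=\ip{w}{Z^\downarrow}$, with $Z$ standard Gaussian in $\R^\lambda$. The
variable $T$ has a density bounded by $\lambda!\,\varphi$. If $w$ is
nonincreasing, then $T=M_S$, where $S=S(w)$ is the set of vectors obtained by
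permuting the entries of $w$.
\end{lemma}
\begin{proof}
The ranking depends only on $Z=(-[\bs\xi_{t,i}]_1)_{i\le\lambda}$, and sorts it
in decreasing order. Given $Z$, the other coordinates of $\step_t$ are
independent standard normal variables, because $\norm w=1$. By exchangeability,
for every Borel set $E$,
\begin{equation}\label{eq:chamber}
 \PP(Z^\downarrow\in E)=\lambda!\;\PP(Z\in E\cap W)\enspace,
\end{equation}
which gives the bound on the density. The last claim is the rearrangement
inequality.
\qed\end{proof}

Note that $|S(w)|=1$ if $w$ is constant, and that otherwise
$\lambda\le|S(w)|\le\lambda!$. The second lemma carries a comparison of first
coordinates over to lengths, and then to rules.

\begin{lemma}\label{lem:transfer}
Let $U,V\ge0$ have no atoms and finite moments of all orders. Let $Q$ be an
independent chi-squared variable with $n-1$ degrees of freedom ($Q=0$ if
$n=1$), and let $\psi$ be a rule. If $U\lest V$, then
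$\sqrt{U^2+Q}\lest\sqrt{V^2+Q}$ and $\E\psi(U)\le\E\psi(V)$. If $U\ltst V$,
then both conclusions are strict.
\end{lemma}
\begin{proof}
For the first conclusion, condition on $Q$ and note that $\PP(Q<r^2)>0$ for
all $r>0$. For the second, put $r_y=\inf\{r:\psi(r)>y\}\in[0,\infty]$, so that
$\E\psi(U)=\psi(0)+\int_{\psi(0)}^\infty\PP(U>r_y)\,dy$. As $\psi$ is not
constant on $(0,\infty)$, we have $0<r_y<\infty$ for all $y$ in some non-empty
open interval.
\qed\end{proof}

\section{Length of the path without cumulation}\label{sec:without}

For $c=1$ we have $\p_{t+1}=\step_t$. By Lemmas~\ref{lem:step}
and~\ref{lem:transfer}, we must compare $|M_S|$ with $|\NN(0,1)|$, which is the
case of a set with one element. Enlarging $S$ increases $M_S$, but it can
decrease $|M_S|$ when $M_S$ is negative. The following theorem shows that at
every level the gain outweighs the loss. We prove it for arbitrary sets of unit
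vectors, that is, for arbitrary correlations, which will let us treat
cumulation as well.

\begin{theorem}\label{th:gauss}
Let $S\subset S'$ be two distinct finite non-empty sets of unit vectors of
$\R^d$. If $|S'|=2$, then $|M_S|\sim|M_{S'}|$. If $|S'|\ge3$, then
\[
   |M_S|\ltst|M_{S'}|\enspace.
\]
\end{theorem}

\begin{proof}
Adding the vectors one at a time, we may assume that $S=\{s_1,\dots,s_N\}$ and
$S'=S\cup\{s_0\}$. Fix $r>0$, write $h(y)=\max_{j\ge1}\ip{y}{s_j}$, and define
the open sets
\[
 A=\big\{y:|h(y)|<r<\ip{y}{s_0}\big\},\qquad
 B=\big\{x:|\ip{x}{s_0}|<r<\min_{j\ge1}\ip{x}{s_j}\big\}\enspace.
\]
Up to null sets, $\{|M_S|\le r<|M_{S'}|\}$ is the event $\{Z\in A\}$, and
$\{|M_{S'}|\le r<|M_S|\}$ is the event $\{-Z\in B\}$. Hence
\[
 \PP(|M_{S'}|>r)-\PP(|M_S|>r)=\gamma(A)-\gamma(B)\enspace.
\]
We must show that this is zero for $N=1$ and positive for $N\ge2$.

If $N\ge2$, then $|h(s_0)|<1$. So $A$ contains $\rho s_0$ for $\rho$ slightly
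larger than $r$, and $\gamma(A)>0$. This settles the case $-s_0\in S$, since
then $B$ is empty, and so is $A$ if $N=1$. From now on $-s_0\notin S$.

\emph{Step 1: a piecewise isometry from $B$ into $A$.} For $1\le j\le N$ let
\[
 u_j=s_0+s_j,\qquad v_j=\frac{2u_j}{\norm{u_j}^2},\qquad
 R_j\,x=\ip{x}{u_j}\,v_j-x\enspace.
\]
The $v_j$ are distinct, and $\norm{v_j}^2u_j=2v_j$. The map $R_j$ is the
identity on $\R u_j$ and minus the identity on $u_j^\perp$. It is thus a
symmetric orthogonal involution. It exchanges $s_0$ and $s_j$, because
$\norm{u_j}^2=2\ip{s_0}{u_j}$.

Let $x\in\R^d$ and $y=R_kx$. Then $\ip{y}{u_k}=\ip{x}{u_k}$, and
\begin{align}
 \norm{v_j}^2\ip{y}{s_k-s_j}
 &=\norm{v_j}^2\ip{y}{u_k}-2\ip{y}{v_j}\nonumber\\
 &=\ip{y}{u_k}\big(\norm{v_j}^2-2\ip{v_k}{v_j}\big)+2\ip{x}{v_j}\nonumber\\
 &=\ip{y}{u_k}\,\norm{v_j-v_k}^2+2\ip{x}{v_j-v_k}\enspace,\label{eq:identity}
\end{align}
where the last line uses $\ip{y}{u_k}\norm{v_k}^2=2\ip{x}{v_k}$. This identity
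tells us which $R_k$ to apply. Partition $B$ into $B_1,\dots,B_N$, putting $x$
in $B_k$ when $k$ is the smallest index $j$ that minimizes $\ip{x}{v_j}$. Put
also
\begin{align*}
 D_k&=\{y:|\ip{y}{s_k}|<r<\ip{y}{s_0}\}\enspace,\\
 A_k&=\{y\in D_k:\ip{y}{s_k}>\ip{y}{s_j}\text{ for all }j\ne0,k\}\enspace.
\end{align*}
The $A_k$ are disjoint open subsets of $A$, and they cover $A$ up to a null
set. On $D_k$ we have $\ip{y}{u_k}>0$.

Let $x\in B_k$ and $y=R_kx$. Since $R_k$ exchanges $s_0$ and $s_k$, we have
$y\in D_k$. By Eq.~\eqref{eq:identity} and the choice of $k$,
\begin{equation}\label{eq:gap}
 \norm{v_j}^2\ip{y}{s_k-s_j}\;\ge\;\ip{y}{u_k}\,\norm{v_j-v_k}^2
 \qquad\text{for all }j\ne0,k\enspace.
\end{equation}
The right hand side is positive on $D_k$, so every point of $D_k$ that
satisfies \eqref{eq:gap} lies in $A_k$. Thus $R_kB_k\subset A_k$, and
\[
 \gamma(B)=\sum_{k=1}^N\gamma(R_kB_k)\le\sum_{k=1}^N\gamma(A_k)=\gamma(A)
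 \enspace.
\]
For $N=1$ we have $R_1B=A$, so equality holds.

\emph{Step 2: strictness.} Let $N\ge2$, and suppose that
$\gamma(A)=\gamma(B)$. Choose $k$ with $A_k\ne\emptyset$. The set $R_kB_k$ has
full measure in the open set $A_k$, so it is dense in $A_k$. By continuity,
\eqref{eq:gap} holds on the closure of $A_k$. Hence $A_k$ is both open and
relatively closed in the convex set $D_k$, and so $A_k=D_k$. It follows that
$B_k$ is dense in
\[
 R_kD_k=\{x:|\ip{x}{s_0}|<r<\ip{x}{s_k}\}\enspace.
\]
Take $j\ne0,k$. We have $\ip{x}{s_j}>r$ on $B_k$, hence $\ip{x}{s_j}\ge r$ on
$R_kD_k$. As $|\ip{s_k}{s_0}|<1$, this set contains $\rho s_k$ for all $\rho$
slightly larger than $r$. Letting $\rho$ decrease to $r$ gives
$\ip{s_k}{s_j}\ge1$, which contradicts $s_j\ne s_k$.
\qed\end{proof}

The idea of offsetting the loss by a measure preserving map comes from
\cite[Lemma~2]{cah}, where it shows that $\E(\NN_{1:\lambda}^2)$ increases with
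$\lambda\ge2$. The variables there are independent, so that a signed exchange
of two of them suffices. Some other cases of Theorem~\ref{th:gauss} have
precedents. The equality for two variables goes back to Roberts \cite{roberts}.
When the convex hull of $S$ contains the origin, $M_S$ is nonnegative, and the
inequality $|\NN(0,1)|\lest M_S$ follows from the volume estimate of Bezdek and
Schneider \cite{bs}, in the form given by Akopyan and Karasev
\cite[Lemma~6.5]{ak}. The monotonicity of $\E(M_S^2)$ alone can be read from the
Gaussian representation of the second intrinsic volume, see Chevet
\cite{chevet}. Comparisons of Slepian type, such as the recent domination by
the regular simplex \cite{mulgund}, concern $M_S$ rather than $|M_S|$.

\begin{corollary}\label{cor:without}
Let $w$ be nonincreasing. If $w$ is constant or $\lambda=2$, then
$\norm{\step_t}\sim\chi_n$. Otherwise $\chi_n\ltst\norm{\step_t}$, so that
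$\E\psi(\norm{\step_t})>0$ for every rule $\psi$, and \eqref{eq:hyp} holds.
\end{corollary}
\begin{proof}
If $w$ is constant, $T$ is standard normal. Otherwise apply
Theorem~\ref{th:gauss} to $\{w\}\subset S(w)$, and use Lemmas~\ref{lem:step}
and~\ref{lem:transfer}. Inequality \eqref{eq:hyp} is the case $\psi=\psi_2$.
\qed\end{proof}

The convergence theorems of \cite[Theorems~2.2 and~2.3]{gissler} already assume
positive nonincreasing weights on $\mu\le\lambda/2$ parents. Their further
hypothesis \eqref{eq:hyp} is therefore equivalent to $\lambda\ge3$.

\section{Length of the path and divergence with cumulation}\label{sec:with}

We now allow any $0<c\le1$. Put $a_k=\sqrt{c(2-c)}\,(1-c)^k$. Iterating
Eq.~\eqref{eq:path} gives
\begin{equation}\label{eq:unrolled}
 \p_t=(1-c)^t\p_0+\sum_{k=0}^{t-1}a_k\,\step_{t-1-k}\,,\qquad
 (1-c)^{2t}+\sum_{k=0}^{t-1}a_k^2=1\enspace.
\end{equation}
So $\p_t$ converges in distribution to $\p_\infty:=\sum_{k\ge0}a_k\step_k$. By
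Minkowski's inequality, each moment of $\norm{\p_t}$ is bounded in $t$. By
Lemma~\ref{lem:step}, for $t\le\infty$ the coordinates of $\p_t$ are
independent, the first has a density, and the others are standard normal. We
begin by identifying the rate of an arbitrary rule.

\begin{lemma}\label{lem:lln}
For every $w$ and every rule $\psi$, almost surely and in expectation,
\begin{equation}\label{eq:rate}
 \frac1t\ln\Big(\frac{\sigma_t}{\sigma_0}\Big)
 \underset{t\to\infty}{\longrightarrow}
 \Delta_\psi:=\frac{c}{d_\sigma}\,\E\,\psi(\norm{\p_\infty})\enspace.
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:sigma}, the left hand side is $c/d_\sigma$ times the average
$t^{-1}\sum_{k=1}^t\psi(\norm{\p_k})$. Extend the i.i.d.\ sequence $(\step_t)$
to negative times, and put $\bar\p_t=\sum_{k\ge0}a_k\step_{t-1-k}$. This
sequence is stationary and ergodic, with $\bar\p_t\sim\p_\infty$, and
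$\p_t-\bar\p_t=(1-c)^t(\p_0-\bar\p_0)$ tends to zero. Extend $\psi$ by
$\psi(0)$ on the negative axis. For $\varepsilon>0$ and all large $k$,
\[
 \psi(\norm{\bar\p_k}-\varepsilon)\le\psi(\norm{\p_k})
 \le\psi(\norm{\bar\p_k}+\varepsilon)\enspace.
\]
By Birkhoff's theorem, the limit points of the average lie almost surely
between the two numbers $\E\psi(\norm{\p_\infty}\pm\varepsilon)$. The function
$\psi$ has at most countably many discontinuities, and $\norm{\p_\infty}$ has
no atoms. By dominated convergence, both numbers tend to
$\E\psi(\norm{\p_\infty})$ as $\varepsilon\to0$. Finally, $\psi(\norm{\p_t})$
converges in distribution to $\psi(\norm{\p_\infty})$ and is bounded in $L^2$.
So its expectations converge, and so do their Ces\`aro means.
\qed\end{proof}

To find the sign of $\Delta_\psi$, we use that a positive combination of
independent maxima is again a maximum, taken over a product set. The
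normalization in Eq.~\eqref{eq:unrolled} says that this set consists of unit
vectors, so Theorem~\ref{th:gauss} applies to the whole path.

\begin{proposition}\label{pr:time}
If $w$ is nonincreasing, then
\[
 \chi_n\sim\norm{\p_0}\lest\norm{\p_1}\lest\norm{\p_2}\lest\cdots
 \lest\norm{\p_\infty}\enspace.
\]
If moreover $w$ is not constant, and $\lambda\ge3$ or $c<1$, then
$\chi_n\ltst\norm{\p_2}$.
\end{proposition}
\begin{proof}
For $c=1$ this is Corollary~\ref{cor:without}. Let $c<1$, and define
\[
 S_t=\big\{\big(a_0s^0,\dots,a_{t-1}s^{t-1},(1-c)^t\big):
 s^0,\dots,s^{t-1}\in S(w)\big\}\subset\R^{t\lambda+1}\enspace.
\]
By Eq.~\eqref{eq:unrolled} and Lemma~\ref{lem:step}, $S_t$ consists of
$|S(w)|^t$ unit vectors, and $-[\p_t]_1\sim M_{S_t}$. Let $\tilde S_t$ be the
subset of $S_{t+1}$ on which $s^t=w$. With independent standard Gaussian
vectors $Z_k\in\R^\lambda$ and an independent $G\sim\NN(0,1)$,
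\[
 M_{\tilde S_t}=\sum_{k=0}^{t-1}a_k\max_{s\in S(w)}\ip{s}{Z_k}
 +\Big(a_t\ip{w}{Z_t}+(1-c)^{t+1}G\Big)\enspace.
\]
The bracket is independent of the sum, and is centered normal with variance
$(1-c)^{2t}$. Hence $M_{\tilde S_t}\sim M_{S_t}$, and Theorem~\ref{th:gauss}
gives $|M_{S_t}|\lest|M_{S_{t+1}}|$. If $w$ is not constant, then
$\tilde S_1\ne S_2$ and $|S_2|\ge4$, so the comparison is strict for $t=1$.
We conclude with Lemma~\ref{lem:transfer} and by letting $t\to\infty$.
\qed\end{proof}

For non-monotone weights the comparison fails, however small $c$ is.

\begin{proposition}\label{pr:converse}
If $w$ is not monotone, then $\PP(\norm{\p_\infty}>r_0)<\PP(\chi_n>r_0)$ for
some $r_0>0$.
\end{proposition}
\begin{proof}
Neither $w$ nor $-w$ lies in the closed cone $W$. By compactness,
\[
 \rho:=\max\{|\ip wz|:z\in W,\ \norm z=1\}<1\enspace.
\]
Write $T_k=\ip{w}{Z_k^\downarrow}$ as in Lemma~\ref{lem:step}. Then
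$|[\p_\infty]_1|\le\rho F$, where $F=\sum_{k\ge0}a_k\norm{Z_k}$. Since
$\sum_ka_k^2=1$, each partial sum of $F$ is a $1$-Lipschitz function of a
standard Gaussian vector. Its mean is at most
$C=\sqrt\lambda\sum_ka_k<\infty$. Such a function exceeds its mean by $x>0$
with probability at most $e^{-x^2/2}$ \cite[Theorem~5.6]{blm}. By monotone
convergence, $\PP(F>C+x)\le e^{-x^2/2}$. As $\rho<1$, it follows that
$K:=\E\exp([\p_\infty]_1^2/2)$ is finite. For $\theta<1$ close enough to $1$,
\[
 \E\,e^{\theta\norm{\p_\infty}^2/2}\le K(1-\theta)^{-(n-1)/2}
 <(1-\theta)^{-n/2}=\E\,e^{\theta\chi_n^2/2}\enspace.
\]
This excludes $\chi_n\lest\norm{\p_\infty}$.
\qed\end{proof}

Together, these results answer our question.

\begin{theorem}\label{th:main}
On linear functions, for every $n\ge1$, $\lambda\ge1$, $0<c\le1$ and every unit
vector $w\in\R^\lambda$, exactly one of the following cases occurs.
\begin{enumerate}
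\item[(i)] The weights are monotone and not constant, and $\lambda\ge3$ or
$c<1$. Then $\Delta_\psi>0$ for every rule $\psi$: the step-size diverges
geometrically, in the sense of Eq.~\eqref{eq:rate}. Moreover
$\E\ln(\sigma_{t+1}/\sigma_t)$ is nonnegative and nondecreasing in $t$.
\item[(ii)] The weights are constant, or $\lambda=2$ and $c=1$. Then
$\norm{\p_t}\sim\chi_n$ for all $t$, and $\Delta_\psi=0$ for every rule $\psi$.
\item[(iii)] The weights are not monotone. Then $\Delta_\psi<0$ for some rule
$\psi$, under which the step-size tends to zero geometrically.
\end{enumerate}
\end{theorem}
\begin{proof}
All weights are monotone when $\lambda\le2$, so the cases are exclusive and
exhaustive. Replacing $(w,\p_0)$ by $(-w,-\p_0)$ only changes the sign of the
path. We may therefore assume that monotone weights are nonincreasing. Case (i)
follows from Proposition~\ref{pr:time} and Lemmas~\ref{lem:transfer}
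and~\ref{lem:lln}. In case (ii), constant weights give $\step_t\sim\NL$ and
hence $\p_t\sim\NL$, while $\lambda=2$ with $c=1$ is covered by
Corollary~\ref{cor:without}. In case (iii), take the threshold rule at the
point $r_0$ of Proposition~\ref{pr:converse}.
\qed\end{proof}

The exception $\lambda=2$, $c=1$ found in \cite{cah} is thus not caused by the
square, and no unbiased rule removes it. It is the only setting in which the
path is, at all times, the best of exactly two candidates, which is the
equality case of Theorem~\ref{th:gauss}.

For the $(1,\lambda)$-ES with the squared rule, the divergence of the parent is
proved in \cite{cahTR} for $c=1$, and is left open in \cite{cah} for $c<1$. It
follows directly from that of the step-size.

\begin{corollary}\label{cor:parent}
In case (i), for every rule $\psi$, both $t^{-1}\ln\norm{\X_t}$ and
$t^{-1}\ln|[\X_t]_1|$ converge almost surely to $\Delta_\psi$.
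\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, $\norm{\step_t}\le t$ for all large $t$. Since
$\Delta_\psi>0$, summing Eq.~\eqref{eq:parent} gives
$\limsup t^{-1}\ln\norm{\X_t}\le\Delta_\psi$. Given the past,
$[\X_{t+1}]_1/(\eta\sigma_t)$ has a density bounded by $\lambda!$. Hence
$\PP(|[\X_{t+1}]_1|\le\eta\sigma_t/t^2)\le2\,\lambda!/t^2$, and the
Borel--Cantelli lemma gives $\liminf t^{-1}\ln|[\X_t]_1|\ge\Delta_\psi$.
\qed\end{proof}

\section{Study of the influence of $\lambda$, $c$ and $\psi$}\label{sec:param}

In this section $w$ is nonincreasing and not constant. Then $m:=\E T>0$,
because $T$ is the maximum of at least two distinct centered variables. As in
\cite{cah}, expanding the square gives $\E\norm{\p_\infty}^2=n+\delta$ and
\begin{equation}\label{eq:second}
 \Delta_{\psi_2}=\frac{c\,\delta}{2d_\sigma n}\,,\qquad\text{where}\quad
 \delta=\E(T^2)-1+\frac{2(1-c)}{c}\,m^2\enspace.
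\end{equation}
So the mean squared length grows when $c$ decreases. We show that the whole
distribution of the length moves in this direction. Changing $c$ does not
enlarge a set of unit vectors, so a different argument is needed. We use the
case $p=q=2$ of a theorem of Yu. Recall that a vector is \emph{majorized} by
another with the same sum if, for each $j$, the sum of its $j$ largest entries
is at most that of the other.

\begin{lemma}[{\cite[Theorem~2]{yu}}]\label{lem:yu}
Let $Y_0,\dots,Y_{N-1}$ be i.i.d.\ with a density $g$ on $(0,\infty)$ such that
$x\mapsto\ln g(\sqrt x)$ is concave. Let $\alpha,\tilde\alpha\in[0,\infty)^N$.
If $(\tilde\alpha_k^2)_k$ is majorized by $(\alpha_k^2)_k$, then
$\sum_k\alpha_kY_k\lest\sum_k\tilde\alpha_kY_k$.
\end{lemma}

In general $T$ takes both signs, but it is a Gaussian variable plus an
independent variable of this kind.

\begin{lemma}\label{lem:split}
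We have $T=bG+\beta Y$, where $b\in\R$ and $\beta>0$ are constants,
$G\sim\NN(0,1)$, and $Y$ is independent of $G$ and has a density as in
Lemma~\ref{lem:yu}.
\end{lemma}
\begin{proof}
Let $e=(1,\dots,1)/\sqrt\lambda$. Write $w=be+\beta u$, with $\beta>0$ and $u$
a unit vector orthogonal to $e$. Then $u\in W$. Put
$G=\ip eZ=\ip{e}{Z^\downarrow}$ and $Y=\ip{u}{Z^\downarrow}=M_{S(u)}$. The
elements of $S(u)$ are orthogonal to $e$, so $Y$ is independent of $G$. They
sum to zero, so $Y\ge0$. By Eq.~\eqref{eq:chamber}, $Y$ has the density
\[
 g(y)=\lambda!\,\varphi(y)L(y),\qquad
 L(y)=\gamma\big(\{x\in u^\perp:x+yu\in W\}\big),\qquad y>0\enspace,
\]
where $\gamma$ is the Gaussian measure of $u^\perp$. The sets in this formula
are dilates of one another, so $L$ is positive. They increase with $y$, because
$W$ is a convex cone containing $u$, so $L$ is nondecreasing. Finally, $L$ is a
marginal of a log-concave function of $(x,y)$, hence log-concave by
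Pr\'ekopa's theorem \cite{prekopa}. As $\ln L$ is concave and nondecreasing,
$\ln g(\sqrt x)={\rm const}-x/2+\ln L(\sqrt x)$ is concave.
\qed\end{proof}

\begin{theorem}\label{th:param}
Let $w$ be nonincreasing and not constant. The length $\norm{\p_\infty}$
increases for the order $\lest$ under each of the following changes:
\begin{enumerate}
\item[(a)] one child is added, and a zero is inserted in $w$ so that $w$
remains nonincreasing;
\item[(b)] the parameter $c$ is replaced by $\tilde c\in(0,c)$.
\end{enumerate}
Consequently, for every rule, $\Delta_\psi$ does not decrease under (a), and
$\Delta_\psi/c$ does not decrease under (b). Both increase strictly if $\psi$
is strictly increasing.
\end{theorem}
\begin{proof}
(a) Let $\tilde w\in\R^{\lambda+1}$ be the new weights. Then $S(w)\times\{0\}$
is a proper subset of $S(\tilde w)$. This embeds the set $S_t$ from the proof
of Proposition~\ref{pr:time} into the corresponding set for $\tilde w$. Apply
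Theorem~\ref{th:gauss} and Lemma~\ref{lem:transfer}, and let $t\to\infty$.

(b) By Lemma~\ref{lem:split} and $\sum_ka_k^2=1$,
\[
 -[\p_\infty]_1\sim bG+\beta\,U_c\,,\qquad U_c=\sum_{k\ge0}a_kY_k\ge0\enspace,
\]
where $G\sim\NN(0,1)$ and the copies $Y_k$ of $Y$ are all independent. Put
$q=(1-c)^2$ and $\alpha_k=a_k/\sqrt{1-q^N}$ for $0\le k<N$. The numbers
$\alpha_k^2$ are nonincreasing in $k$ and sum to one. For $1\le j<N$,
\[
 \sum_{k<j}\alpha_k^2
 =\Big(1+\frac{q^j+\dots+q^{N-1}}{1+\dots+q^{j-1}}\Big)^{-1}\enspace.
\]
Dividing the numerator and the denominator of the fraction by $q^j$ shows that
the fraction increases with $q$. So the vector $(\tilde\alpha_k^2)_k$ defined
from $\tilde c$ is majorized by $(\alpha_k^2)_k$. Applying Lemma~\ref{lem:yu}
and letting $N\to\infty$, we get $U_c\lest U_{\tilde c}$. For each $r>0$, the
function $y\mapsto\PP(|bG+\beta y|>r)$ is nondecreasing on $[0,\infty)$. Hence
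$|bG+\beta U_c|\lest|bG+\beta U_{\tilde c}|$, and Lemma~\ref{lem:transfer}
gives the claim.

Both changes strictly increase $\delta$ in Eq.~\eqref{eq:second}. For (b) this
holds because $m>0$. For (a), $m$ does not decrease, and $\E(T^2)$ strictly
increases by Theorem~\ref{th:gauss}. The two lengths are therefore ordered and
have different laws. In their quantile coupling, the second is at least the
first, and is larger with positive probability. This proves the last statement.
\qed\end{proof}

The rule has no influence on the sign of the rate, but it does change its size.
For $c$ of order $1/n$, a usual choice, the difference between the original and
the squared rule persists in high dimension.

\begin{proposition}\label{pr:ratio}
For $n\ge2$,
\[
 \sqrt{1+\frac{\delta-1}{n}}-1\;\le\;\frac{d_\sigma}{c}\,\Delta_{\psi_1}
 \;\le\;\sqrt{1+\frac{\delta+1}{n-1}}-1\enspace.
\]
If $w$ and $\kappa>0$ are fixed and $c=\kappa/n$, then
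\[
 \frac{\Delta_{\psi_1}}{\Delta_{\psi_2}}
 \underset{n\to\infty}{\longrightarrow}
 \frac{2}{1+\sqrt{1+2m^2/\kappa}}\;<\;1\enspace.
\]
\end{proposition}
\begin{proof}
Since $-[\p_t]_1\sim M_{S_t}$, the length $\norm{\p_t}$ is distributed as a
$1$-Lipschitz function of a standard Gaussian vector. By the Gaussian
Poincar\'e inequality \cite[Theorem~3.20]{blm}, its variance is at most one.
Taking $t=0$ and $t\to\infty$ gives $n-1\le(\E\chi_n)^2\le n$ and
$n+\delta-1\le(\E\norm{\p_\infty})^2\le n+\delta$, whence the bounds. If
$c=\kappa/n$, then $\delta/n\to x:=2m^2/\kappa$, and by Eq.~\eqref{eq:second}
the ratio tends to $(\sqrt{1+x}-1)/(x/2)$.
\qed\end{proof}

For the $(1,8)$-ES, where $m\approx1.42$, and $c=1/n$, this limit is about
$0.62$.

\section{Summary}\label{sec:summary}

We have determined when CSA increases the step-size on linear functions
regardless of how the length of the path is measured. By Theorem~\ref{th:main},
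every rule gives geometric divergence if and only if the weights are monotone
and not constant, and $\lambda\ge3$ or $c<1$. The parent then diverges at the
same rate. This covers the original rule, and for nonincreasing weights it
settles the hypothesis on linear functions that \cite{tah,gissler} make for
CSA. The reason is that the path is stochastically longer than under random
selection, which follows from the monotonicity of the absolute value of a
Gaussian maximum in its index set (Theorem~\ref{th:gauss}). The path also
lengthens stochastically with time, with the number of children and with the
amount of cumulation. For monotone weights the squared rule thus always gives
the right sign for the original one, although for $c$ of order $1/n$ it
overestimates the rate by a constant factor.

These comparisons concern the law of the path at one time, which is all that
the rate depends on. We do not know whether $\sigma_t$ itself is stochastically
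larger than under random selection.

\end{document}
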